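# On the existence of convergent algorithms for Ky Fan's equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the quasiconvex equilibrium problem of K. Fan, on a compact convex set of dimension $n$, can be solved by an algorithm that examines the bifunction at finitely many values of its first variable per iteration. For bifunctions that are also upper semicontinuous in the second variable, we give an algorithm that always approaches the solution set. It converges to a solution, with no monotonicity or Minty assumption, if the bifunction is Hölder continuous or the solution set is totally disconnected. For $n\ge2$ we prove that no algorithm converges on all continuous problems, and that randomization cannot guarantee any positive probability of success. We characterize the families of moduli of continuity, and the hereditary homothety-invariant families of solution sets, for which convergence is possible. Under Fan's hypotheses alone, exactly $n$ consecutive infinite stages are necessary and sufficient for deterministic algorithms. No bound on the running time is claimed.

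**Keywords:** Equilibria · Ky Fan inequality · Quasiconvexity · Convergence · Fixed point index

**Mathematics Subject Classification:** 90C33 · 65K10 · 90C26

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is a compact convex set with nonempty interior. For a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem reads

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall y\in C. \tag{EP}$$

It includes optimization problems, variational inequalities and fixed point problems, see [3]. K. Fan [10] proved that its solution set $S$ is nonempty under the hypotheses

$$f(x,x)=0,\quad f(\cdot,y)\text{ is upper semicontinuous},\quad f(x,\cdot)\text{ is quasiconvex}\qquad\forall x,y\in C. \tag{F}$$

The standard convergent methods need considerably more than (F). Iusem and Lara [15] treat pseudomonotone, strongly quasiconvex bifunctions of Lipschitz type. Methods for nonmonotone problems usually assume that the Minty solution set
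$$S_d:=\{z\in C: f(x,z)\le0\ \ \forall x\in C\}$$
is nonempty. Under this assumption there are convergent methods for continuous variational inequalities [18] and convex equilibrium problems [7], and a polynomial-time method for Lipschitz variational inequalities [1].

Yen and Muu [19] pointed out that no algorithm was known for Fan's problem, and proposed an extragradient method that needs neither monotonicity nor a Lipschitz condition. For a continuous semistrictly quasiconvex bifunction with $S_d\neq\emptyset$, they obtain a subsequence converging to a quasi-solution. This leaves open whether any algorithm converges to a solution of Fan's problem, even when $f$ is continuous.

The classical results on fixed points do not settle this question. Simplicial methods [9, 17] give sequences whose cluster points are solutions, but these sequences need not converge. The lower bounds in [4, 14] concern a prescribed number of evaluations. They hold already for smooth or Lipschitz maps, for which convergent algorithms do exist.

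In this paper we answer the question for algorithms that may use the whole function $f(x,\cdot)$ at finitely many points $x$ per iteration. After the preliminaries, Section 3 gives an algorithm for bifunctions that are also upper semicontinuous in $y$. It can fail to converge only if $S$ contains a nontrivial continuum on which a pointwise Hölder estimate fails everywhere. Section 4 shows that such continua are a real obstacle: for $n\ge2$, no algorithm converges on all continuous problems. Section 5 treats the hypotheses (F) alone, by allowing several infinite stages to be run one after another. For $n\ge2$ the outcome is as follows.

| Bifunctions satisfying (F) | Least number of stages |
|---|---|
| Hölder continuous, with unknown exponent and constant | $1$ |
| continuous, with totally disconnected solution set | $1$ |
| continuous | $2$ |
| all | $n$ |

Several ideas come from other fields. Keeping the first hypothesis not yet refuted is the method of limiting recursion [11]. Following sets of nonzero index is used in computable analysis [6], where a modulus of continuity is part of the input. The obstruction in Section 4 is related to Bakushinskii's theorem on regularization with unknown noise level [2], and to the impossibility of computing cluster points by one limit [5]. Counting successive limits goes back to the towers of algorithms in [8, 13]. The dimension reduction in Section 5 is in the spirit of Klee's work on intersections of convex sets [16].

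## 2 Preliminaries on quasiconvexity, algorithms and the fixed point index

All bifunctions below satisfy (F). Put
$$P(x):=\{y\in C: f(x,y)<0\}.$$
Then $P(x)$ is convex, $x\notin P(x)$, and each set $\{x:y\in P(x)\}$ is open in $C$. The solutions are the points with $P(x)=\emptyset$.

**Definition 2.1** The bifunction $f$ is called

(i) *semistrictly quasiconvex* if $f(x,y')<f(x,y)$ implies $f(x,w)<f(x,y)$ for all $w$ strictly between $y$ and $y'$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) *solid* if every nonempty set $P(x)$ has an interior point.

If every $f(x,\cdot)$ is upper semicontinuous, then $f$ is solid.

**Definition 2.2** A *call* at $x\in C$ returns the function $f(x,\cdot)$. An *algorithm* makes calls and produces iterates $x^1,x^2,\ldots$, with finitely many calls before each iterate. Every call and every iterate is an arbitrary function of the earlier answers. The algorithm *solves* a class of bifunctions if, for each member, it produces an infinite sequence converging to a point of $S$. A *randomized algorithm* also uses a random seed, and depends measurably on the seed and the answers.

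This model allows proximal subproblems in the second variable, normal subgradients, projections and finite linesearches. It does not allow an auxiliary equilibrium problem to be solved exactly in one step. Algorithms are deterministic unless we say otherwise.

**Definition 2.3** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A solution $z$ is *$\omega$-regular* if, for some $L$,
$$f(x,y)\ge-L\,\omega(\|x-z\|)\quad\forall x,y\in C.$$

If $|f(x,y)-f(x',y)|\le L\omega(\|x-x'\|)$ for all $x,x',y$, then every solution is $\omega$-regular. The single modulus
$$\omega(r)=\sum_{j\ge1}2^{-j}r^{1/j} \tag{1}$$
covers all Hölder continuous bifunctions in this way.

Let $U$ be open in $C$, with boundary $\partial U$ relative to $C$. A continuous map $T:\overline U\to C$ without fixed points on $\partial U$ has an integer *index* $\operatorname{ind}(T,U)$ with the following properties [12].

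* It is invariant under homotopies without fixed points on $\partial U$.
* $\operatorname{ind}(T,C)=1$.
* If $U_1,\dots,U_r\subset U$ are disjoint, open in $C$, and contain all fixed points of $T$, then $\operatorname{ind}(T,U)=\sum_l\operatorname{ind}(T,U_l)$. The case $r=0$ is allowed.

Since $C$ is convex, every continuous map from a closed subset of $C$ into $C$ extends to $C$, and the index depends only on $T|_{\partial U}$.

## 3 Algorithm and its convergence

In this section $f$ is solid and a modulus $\omega$ is fixed. Let $Q$ be the set of rational points of $C$, and let $D:=\operatorname{diam}C$. A *rational ball* is an open ball with rational center and radius.

A *test* is a triple $(B,\Delta,c)$ consisting of a rational ball, an $n$-simplex with vertices in $Q$, and a positive rational number. It is *true* if
$$f(q,v)\le-c\quad\text{for all } q\in Q\cap B \text{ and all vertices } v \text{ of }\Delta .$$
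Let $\hat S$ be the compact set obtained from $C$ by deleting the balls of all true tests.

**Lemma 3.1** (i) $\hat S\subset S$.

(ii) If $(B_i,\Delta_i,c_i)$ are finitely many true tests and $x\in C\cap\bigcap_iB_i$, then $x$ is not a convex combination of the barycenters $b_i$ of the $\Delta_i$.

*Proof.* (i) If $x\notin S$, then $P(x)$ contains an $n$-simplex with vertices in $Q$. Upper semicontinuity of $f(\cdot,v)$ for these vertices gives a true test whose ball contains $x$.

(ii) Suppose $x=\sum_i\lambda_ib_i$. Take $q\in Q\cap\bigcap_iB_i$ so close to $x$ that $b_i+q-x\in\Delta_i$ for all $i$. Since $\Delta_i\subset P(q)$, we get $q=\sum_i\lambda_i(b_i+q-x)\in P(q)$, which is impossible. ∎

A finite list of tests defines, on $C\cap\bigcup_iB_i$, the continuous map
$$T(x):=\frac{\sum_i\psi_i(x)b_i}{\sum_i\psi_i(x)},\qquad \psi_i(x):=\operatorname{dist}(x,\mathbb R^n\setminus B_i). \tag{2}$$
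If $U$ is open in $C$ and $\partial U\cap\hat S=\emptyset$, then the balls of finitely many true tests cover $\partial U$. We put $i(U):=\operatorname{ind}(T,U)$ for the corresponding map. By Lemma 3.1(ii), the linear homotopy between two such maps has no fixed point on $\partial U$. So $i(U)$ is well defined, and $i(C)=1$.

If disjoint sets $U_1,\dots,U_r\subset U$, open in $C$, cover $\hat S\cap\overline U$, then
$$i(U)=i(U_1)+\dots+i(U_r). \tag{3}$$
Indeed, cover the compact set $\overline U\setminus\bigcup_lU_l$ by true tests, extend (2) from this set to $\overline U$, and use additivity. In particular, $i(U)\ne0$ implies $\hat S\cap U\neq\emptyset$.

Next we define compact sets $W_m\subset C$. For $m\ge1$, let
$$W_m:=\{z\in C: f(q,v)\ge-m\,\omega(\|q-z\|)\ \ \forall q,v\in Q\}.$$
Let $W_0$ be the set of $z\in C$ such that
$$q\notin\operatorname{int}\operatorname{conv}(\Delta\cup\{z\})$$
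whenever $q\in Q$ and $\Delta$ is an $n$-simplex with vertices in $Q\cap P(q)$. Each $W_m$ is defined by countably many closed conditions on $z$, and each condition involves finitely many values of $f$.

**Lemma 3.2** (i) $W_m\subset\hat S$ for all $m\ge0$.

(ii) Every $\omega$-regular solution belongs to some $W_m$.

(iii) If $f$ is semistrictly quasiconvex, then $S_d\subset W_0$.

*Proof.* (i) Let $(B,\Delta,c)$ be a true test and $z\in B\cap C$. Letting $q\to z$ in $Q$ shows that $z\notin W_m$ for $m\ge1$. The open set $B\cap\operatorname{int}\operatorname{conv}(\Delta\cup\{z\})$ is nonempty, so it contains a point of $Q$. Hence $z\notin W_0$.

(ii) This is immediate from Definition 2.3.

(iii) We argue as in the proof of $S_d\subset S$ in [19]. Suppose $z\in S_d$, $\Delta\subset P(q)$ and $q\in\operatorname{int}\operatorname{conv}(\Delta\cup\{z\})$. Then $q=(1-\lambda)z+\lambda y$ for some $y\in\Delta$ and $0<\lambda\le1$. Since $f(q,z)\le0$ and $f(q,y)<0$, quasiconvexity and semistrict quasiconvexity give $f(q,q)<0$, a contradiction. ∎

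Let $\mathcal U$ be the countable family generated by the sets $B\cap C$, with $B$ a rational ball, under finite unions and intersections. The algorithm works with two kinds of *claims*, each attached to a set $U\in\mathcal U$.

* An *index claim* consists of $U$ and a finite list of tests whose balls cover $\partial U$, such that the map (2) has no fixed point on $\partial U$ and has nonzero index on $U$. These requirements do not involve $f$. The claim is *true* if all its tests are true.
* A *point claim* is a pair $(U,m)$. It is *true* if $W_m\cap\overline U\neq\emptyset$.

By (3) and Lemma 3.2(i), every true claim satisfies
$$\hat S\cap\overline U\ne\emptyset. \tag{4}$$

Suppose that finitely many values of $f$ on $Q\times Q$ are known. A test is *refuted* if one of these values violates it. An index claim is refuted if one of its tests is. A point claim $(U,m)$ is refuted if the known conditions in the definition of $W_m$ already exclude all of $\overline U$. True tests and claims are never refuted. Every false one is refuted by finitely many values; for point claims this follows from compactness.

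A claim with set $U'$ is a *$j$-successor* of a claim with set $U$ if $U'\subset U$ and $\operatorname{diam}U'\le D/j$. We also require every successor of a point claim $(U,m)$ to be a point claim with the same $m$.

**Algorithm 3.1**

**Initialization.** Enumerate $Q\times Q$, the tests and the claims, taking $(C,0)$ as the first claim. Let $\gamma_0$ be the true index claim with set $C$ and no tests.

**Iteration $k=1,2,\dots$**

1. Evaluate $f$ at the next pair of $Q\times Q$.
2. For $j=1,\dots,k$, let $\gamma_j$ be the first unrefuted $j$-successor of $\gamma_{j-1}$ among the first $k$ claims. Leave this loop if there is none. Let $U$ be the set of the last claim obtained.
3. Delete from $\overline U$ the balls of all unrefuted tests among the first $k$ tests. If a point remains, take one as $x^k$. Otherwise return to 1 with the same $k$.

**Proposition 3.1** Every iteration is finite, and $\operatorname{dist}(x^k,S)\to0$.

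*Proof.* After finitely many evaluations, all false items among the first $k$ tests and claims are refuted. From then on the last claim in step 2 is true, and step 3 succeeds by (4).

If $B$ is the ball of a true test, then $x^k\notin B$ for all large $k$. Hence every cluster point lies in $\hat S\subset S$. ∎

For convergence we use either of the following assumptions.

* **(A1)** Every compact connected subset of $S$ with more than one point contains an $\omega$-regular solution.
* **(A2)** $f$ is semistrictly quasiconvex and $S_d\neq\emptyset$.

**Theorem 3.1** Let $f$ be solid and satisfy (F). If (A1) or (A2) holds, then the sequence generated by Algorithm 3.1 converges to a solution of (EP).

*Proof.* Put $\gamma_0^*:=\gamma_0$, and let $\gamma_j^*$ be the first true $j$-successor of $\gamma_{j-1}^*$.

**Step 1: all $\gamma_j^*$ exist.** Let $(U,m)$ be a true point claim, and take $z\in W_m\cap\overline U$. For a small rational ball $B\ni z$, the claim $(U\cap B,m)$ is a true $j$-successor. Under (A2) this finishes the step, because $\gamma_1^*=(C,0)$ by Lemma 3.2(iii).

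Assume (A1), and consider a true index claim with set $U$. The set $K:=\hat S\cap\overline U$ is compact and contained in $U$. If $K$ contains an $\omega$-regular solution $z$, then $(U\cap B,m)$ is a true $j$-successor for a suitable $m$ and a small $B\ni z$.

Otherwise $K$ is totally disconnected by (A1). It therefore splits into finitely many disjoint compact sets of diameter less than $D/j$. Enlarge them to disjoint sets $U_1,\dots,U_r\in\mathcal U$, contained in $U$ and of diameter at most $D/j$. By (3), some $i(U_l)$ is nonzero. Covering $\partial U_l$ by true tests gives a true $j$-successor.

**Step 2: convergence.** Fix $j$, and suppose that $\gamma_{j-1}=\gamma_{j-1}^*$ in all late iterations. The finitely many $j$-successors preceding $\gamma_j^*$ are false, so they are eventually refuted. Hence $\gamma_j=\gamma_j^*$ in all late iterations.

By induction this holds for every $j$. Thus all late iterates lie in a set of diameter at most $D/j$, and $\{x^k\}$ is a Cauchy sequence. Its limit is a solution by Proposition 3.1. ∎

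**Remark 3.1** (i) With the modulus (1), assumption (A1) holds for every Hölder continuous bifunction. It also holds whenever $S$ is totally disconnected, for example countable. The algorithm does not need to know which case occurs.

(ii) Under (A2) we obtain, on compact sets, convergence to an exact solution in the setting of [19].

(iii) The algorithm is an exhaustive search and is not meant for large problems. In this generality, a cost exponential in $n$ is unavoidable already for Lipschitz fixed point problems [14].

## 4 Nonexistence of a convergent algorithm for continuous bifunctions

In this section $n\ge2$. After a translation and a dilation we may assume that $[0,1]^n\subset C$. All examples have the form
$$f(x,y)=\langle F(x),y-x\rangle+\|y-x\|^2 \tag{5}$$
with $F$ continuous. So $f(x,\cdot)$ is a strongly convex quadratic function, and a call amounts to an evaluation of $F$. A point $x$ is a solution if and only if $\langle F(x),y-x\rangle\ge0$ for all $y\in C$.

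We first build a scalar function whose zero can be approximated but not hit. For signs $\xi_1,\xi_2,\ldots\in\{-1,1\}$, put
$$c_0:=\tfrac12,\qquad c_{j+1}:=c_j+\tfrac18\,4^{-j}\xi_{j+1},\qquad a:=\lim_jc_j .$$
Different sign sequences give different numbers $a$. Let $I_j$ be the closed interval with center $c_j$ and length $4^{-j}$. Then $I_{j+1}$ lies in the middle half of $I_j$. Define
$$\chi_j(t):=\min\{1,\,4^{j+1}\operatorname{dist}(t,\mathbb R\setminus I_j)\},\qquad g_a(t):=t-c_0-\sum_{j\ge0}\chi_j(t)(c_{j+1}-c_j).$$
The function $\chi_j$ is $0$ outside $I_j$ and $1$ on the middle half of $I_j$. The terms of the series have slopes $\pm\frac12$ on disjoint sets and slope $0$ elsewhere. Hence $g_a$ is Lipschitz, $g_a(a)=0$, and
$$\tfrac12\le \frac{g_a(t)}{t-a}\le\tfrac32\qquad(t\ne a). \tag{6}$$

Call a sequence $h_0,h_1,\ldots:\mathbb R\to\mathbb R$ *admissible* if each $h_j$ is continuous, nondecreasing and has a zero in $[0,1]$, and $h_j$ converges uniformly on bounded sets to a function $h$. For such a sequence let
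$$H(s,t):=h_0(s)+\sum_{j\ge0}\chi_j(t)\big(h_{j+1}(s)-h_j(s)\big),\qquad F(x):=\big(H(x_1,x_2),\,g_a(x_2),\,x_3,\dots,x_n\big). \tag{7}$$

**Lemma 4.1** The map $F$ is continuous, and the solution set for (5) is
$$S=\{x\in C: h(x_1)=0,\ x_2=a,\ x_3=\dots=x_n=0\}.$$

*Proof.* We have $H(\cdot,t)=h_0$ for $t\notin I_0$, and $H(\cdot,a)=h$. For $t\in I_j\setminus I_{j+1}$, the function $H(\cdot,t)$ is a convex combination of $h_j$ and $h_{j+1}$. The series is locally finite for $t\neq a$, and $a$ is interior to every $I_j$. This gives continuity.

For $x\in C$, the nondecreasing function $H(\cdot,x_2)$ has a zero $s\in[0,1]$. Take $y=(s,a,0,\dots,0)$. Each product $F_i(x)(y_i-x_i)$ is nonpositive, and is negative unless $F_i(x)=0$. So the solutions are the zeros of $F$. ∎

From now on the signs are independent and uniformly distributed. The symbol $\mathbb P$ refers to the signs and to the seed of the algorithm.

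**Lemma 4.2** Fix an algorithm and an admissible sequence.

(i) Almost surely, no call has $x_2=a$.

(ii) As long as all calls have $x_2\notin I_J$, the run depends only on the seed, on $\xi_1,\dots,\xi_J$ and on $h_0,\dots,h_J$.

*Proof.* Part (ii) holds because $\chi_j$ vanishes outside $I_J$ for $j\ge J$.

For (i), fix the seed and consider the first call with $x_2=a$. The finitely many earlier calls avoid some $I_J$. By (ii), the call in question is determined by its position in the run and by $\xi_1,\dots,\xi_J$. Thus $a$ belongs to a fixed countable set, which has probability zero. ∎

**Theorem 4.1** Let $n\ge2$. For every randomized algorithm and every $\alpha>0$, there is a continuous bifunction of the form (5), whose solution set is a segment, on which the algorithm converges to a solution with probability less than $\alpha$. In particular, no algorithm solves the class of continuous bifunctions.

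*Proof.* By repeating its latest iterate after each call, we may assume that the algorithm always produces infinitely many iterates. Fix integers $m,d>2/\alpha$.

**Step 1: the family of problems.** For each word $\pi$ of length at most $d$ over $\{1,\dots,m\}$, choose a nondegenerate closed interval $A_\pi$ and an open interval $O_\pi\supset A_\pi$. For the empty word take $[0,1]$ and $\mathbb R$. For each $\pi$ of length less than $d$, require the closures of $O_{\pi1},\dots,O_{\pi m}$ to be disjoint subsets of $A_\pi$.

Let $\Sigma$ be the compact product space of sequences $\sigma=(\sigma_0,\sigma_1,\dots)$ of words of length $d$. Write $\sigma_j|l$ for the prefix of $\sigma_j$ of length $l$. Let $N_l(j)$ be the number of $i<j$ with $\sigma_i|l\neq\sigma_{i+1}|l$. With $\Pi_A$ denoting projection onto $A$, put
$$h_j(s):=\sum_{l=0}^d2^{-N_l(j)}\big(s-\Pi_{A_{\sigma_j|l}}(s)\big).$$
The $l$-th term is eventually independent of $j$ if $\sigma_j|l$ is, and it tends to zero otherwise. So the sequence is admissible. The zero set of its limit is $A_\pi$, where $\pi$ is the longest word that is a prefix of all late $\sigma_j$. By Lemma 4.1, the solution set is a segment.

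Suppose that the algorithm succeeds with probability at least $\alpha$ on each of these problems. Averaging over the signs, the same bound holds for each $\sigma$ under the corresponding probability $\mathbb P_\sigma$.

**Step 2: semicontinuity.** For an open interval $O$ and an integer $K$, the function
$$\sigma\mapsto\mathbb P_\sigma\big(x_1^k\notin O\ \ \forall k\ge K\big) \tag{8}$$
is upper semicontinuous. Indeed, fix $\sigma$ and $K'$. By Lemma 4.2, the first $K'$ iterates almost surely depend on finitely many $\sigma_j$. By dominated convergence, the probability that $x_1^k\notin O$ for $K\le k\le K'$ is continuous at $\sigma$. The function (8) is the infimum of these probabilities over $K'$.

**Step 3: induction.** For a finite initial string $u$ and a word $\pi$, let $X(u,\pi)$ be the compact set of sequences that start with $u$ and whose later terms all have the prefix $\pi$. We show that for each $l=0,\dots,d$ there are $u$ and a word $\pi$ of length $l$ with
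$$\mathbb P_\sigma\big(x_1^k\notin O_\pi\text{ for all large }k\big)\ge l\alpha/2\qquad\forall\sigma\in X(u,\pi). \tag{9}$$

This is trivial for $l=0$. Assume it for some $l<d$, and let $\sigma\in X(u,\pi)$. With probability at least $\alpha$, the sequence $x_1^k$ converges to a point of $A_\pi$. This event is disjoint from the event in (9). For some $i$, the probability of convergence to a point of $\overline{O_{\pi i}}$ is at most $1/m$. Hence $x_1^k$ eventually avoids $O_{\pi i}$ with probability at least
$$l\alpha/2+\alpha-1/m>(l+1)\alpha/2 .$$

It follows that $X(u,\pi)$ is covered by the countably many sets
$$\big\{\sigma:\ \mathbb P_\sigma(x_1^k\notin O_{\pi i}\ \ \forall k\ge K)\ge(l+1)\alpha/2\big\}.$$
They are closed by Step 2. By Baire's theorem, one of them contains a nonempty relatively open subset of $X(u,\pi)$. It therefore contains $X(u',\pi i)$ for some extension $u'$ of $u$. This proves (9) for $l+1$.

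For $l=d$, the right-hand side of (9) exceeds $1$, a contradiction. ∎

The next two theorems show that both conditions in Remark 3.1(i) are sharp of their kind. The first says that the modulus of continuity need not be known, but some upper bound for its order must be.

**Theorem 4.2** Let $n\ge2$, and let $\Omega$ be a nonempty family of moduli. Consider the bifunctions satisfying (F) and
$$|f(x,y)-f(x',y')|\le L\,\omega(\|x-x'\|+\|y-y'\|)$$
for some $L$ and some $\omega\in\Omega$. An algorithm solves this class if and only if there is a modulus $\omega_0$ such that $\omega(r)=O(\omega_0(r))$ as $r\to0$ for every $\omega\in\Omega$.

*Proof.* Sufficiency follows from Theorem 3.1 with the modulus $\omega_0$. Conversely, suppose that an algorithm solves the class. The class contains every Lipschitz bifunction satisfying (F), since moduli are concave.

**Step 1: construction of $\omega_0$.** Consider finite strings of the functions $h^{b,p}(s):=(s-b)/p$, where $b\in\{0,1\}$ and $p$ is a positive integer. Given a possibly empty string $u$, continue it by repeating $h^{b,p}$ forever. Then (5) and (7) define a Lipschitz problem whose unique solution has first coordinate $b$.

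By Lemma 4.2 there are integers $k(u,b,p)$ and $J(u,b,p)$, both larger than the length of $u$, with the following property. With probability at least $2/3$, the iterate with number $k(u,b,p)$ has first coordinate within $1/3$ of $b$, and no earlier call has $x_2\in I_{J(u,b,p)}$. Put
$$\delta(u,b,p):=4^{-1-J(u,b,p)},\qquad \omega_{u,b}(r):=\inf_p\frac1p\Big(1+\frac r{\delta(u,b,p)}\Big).$$
The functions $\omega_{u,b}$ are concave and nondecreasing, and they tend to $0$ at $0$. Enumerate them as $\omega_1,\omega_2,\dots$, and define the modulus
$$\omega_0(r):=r+\sum_{i\ge1}2^{-i}\min\{1,\omega_i(r)\}.$$

Suppose that some $\omega\in\Omega$ is not $O(\omega_0)$. Then
$$\sup_p\ p\,\omega(\delta(u,b,p))=\infty\qquad\text{for all }u,b. \tag{10}$$
Indeed, concavity gives $\omega(r)\le(1+r/\delta)\omega(\delta)$, so a finite supremum would imply $\omega=O(\omega_{u,b})$.

**Step 2: a divergent run.** We build a sequence $(h_j)$ in blocks $r=1,2,\dots$. Given the current string $u$, put $b_r:=r\bmod2$. By (10), choose $p_r$, larger than all previous choices, such that $\delta_r:=\delta(u,b_r,p_r)$ satisfies $p_r\omega(\delta_r)\ge2^r$. Append copies of $h^{b_r,p_r}$ up to the index $J_r:=J(u,b_r,p_r)$, and put $k_r:=k(u,b_r,p_r)$.

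The resulting sequence is admissible, with limit $0$. The difference $h_{j+1}-h_j$ is nonzero only for $j=J_r$, where it is $O(1/p_r)$ on bounded sets. By concavity,
$$|\chi_{J_r}(t)-\chi_{J_r}(t')|\le\min\Big\{1,\frac{|t-t'|}{\delta_r}\Big\}\le\frac{\omega(|t-t'|)}{\omega(\delta_r)} .$$
Since $\sum_r1/(p_r\omega(\delta_r))\le1$, the function $H$ has modulus $O(\omega)$ in $t$ on bounded sets. It is $1$-Lipschitz in $s$. Hence $f$ belongs to the class, for every choice of signs.

By Lemma 4.2(ii), $|x_1^{k_r}-b_r|\le1/3$ with probability at least $2/3$ for each $r$. So $|x_1^{k_r}-x_1^{k_{r+1}}|\ge1/3$ with probability at least $1/3$. Since $k_r\to\infty$, this contradicts convergence for all signs. ∎

**Theorem 4.3** Let $n\ge2$. Let $\mathcal K$ be a family of nonempty compact subsets of $\mathbb R^n$ that is closed under translations, dilations and passing to nonempty closed subsets. An algorithm solves the class of continuous bifunctions satisfying (F) and $S\in\mathcal K$ if and only if every member of $\mathcal K$ is totally disconnected.

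*Proof.* Sufficiency follows from Theorem 3.1. Suppose that some member is not totally disconnected. Then $\mathcal K$ contains a compact connected set $X\subset\operatorname{int}C$ with distinct points $p_0,p_1$. Replacing $X$ by a segment inside it if necessary, we may assume that $X$ has empty interior. Put $\rho:=\|p_0-p_1\|/10$.

We answer the calls of a given algorithm by (5), modifying $F$ during the run. Initially $F(x)=x-p_0$. We never change $F$ on the boundary of $C$, so the solutions are exactly the zeros of $F$. At every moment $F$ has exactly one zero, which has not been called.

Let $V\subset\operatorname{int}C$ be connected and open, containing this zero and no called point. We use two operations in $V$.

* Composing $F$ with a homeomorphism compactly supported in $V$ moves the zero to any prescribed point of $V$.
* Multiplying $F$ by a continuous function with values in $(0,1]$, equal to $1$ outside $V$, makes $F$ as small as we wish on a given compact subset of $V$.

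Neither operation changes $F$ outside $V$ or increases $\sup_V\|F\|$.

Start with $U_0:=\operatorname{int}C$ and $v_0:=0$. At the beginning of phase $j\ge1$, let $V$ be $U_{j-1}$ with the finitely many called points removed. It is connected because $n\ge2$. Since $X$ is nowhere dense, there is $v_j$ with $\|v_j-v_{j-1}\|\le\rho2^{-j}$ and $X+v_j\subset V$. Move the zero to $p_{j\bmod2}+v_j$, and make $\|F\|<2^{-j}$ on $X+v_j$. Choose a connected open neighborhood $U_j\subset V$ of $X+v_j$, within distance $2^{-j}$ of it, on which $\|F\|\le2^{-j}$.

Now let the algorithm run. Whenever it calls the current zero, move the zero inside a small ball around it before answering. Choose the balls of this phase nested, free of earlier calls, of radius less than $\rho$, and contained in $U_j$. Require also that the $i$-th ball has radius at most $2^{-i}$ and that $\|F\|\le2^{-i}$ on it. The zero thus stays within $2\rho$ of $p_{j\bmod2}$. The phase ends when the algorithm produces a new iterate within $3\rho$ of $p_{j\bmod2}$.

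If some phase never ends, the maps $F$ converge uniformly to a continuous map consistent with all answers. It has a single zero, within $2\rho$ of $p_{j\bmod2}$, and the iterates do not converge to it.

If all phases end, the maps again converge uniformly, because all changes made after the choice of $U_j$ take place in $U_j$ and keep $\|F\|\le2^{-j}$ there. The zeros of the limit lie in $\bigcap_jU_j\subset X+\lim_jv_j$. The iterates come within $3\rho$ of both $p_0$ and $p_1$ infinitely often, so they diverge.

In both cases $S\in\mathcal K$ and the algorithm fails. ∎

## 5 The problem under Fan's hypotheses alone

We now allow the results of one infinite process to be used in the next.

**Definition 5.1** An *$r$-stage algorithm* first performs $r-1$ stages, each consisting of a finite or infinite sequence of calls. It then runs an algorithm in the sense of Definition 2.2. Every decision may depend on all earlier answers, including those of the completed stages.

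The following lemma will reduce the last stage to a bisection.

**Lemma 5.1** Let $R(x)\subset C$ be convex for each $x\in C$, and let each set $\{x:y\in R(x)\}$ be open in $C$. Suppose that $\dim R(x)\le1$ whenever $x\in R(x)$. Then there are a line $\ell$ with direction $e$ and points $u,v\in C\cap\ell$, possibly equal, such that
$$R(x)\subset\ell\ \ \forall x\in[u,v],\qquad R(u)\subset u+[0,\infty)e,\qquad R(v)\subset v-[0,\infty)e .$$

*Proof.* Suppose not. Taking $u=v$ shows that every $R(x)$ contains a point other than $x$.

**Step 1: cells.** For a line $\ell$, put $Z_\ell:=\{x\in C\cap\ell:R(x)\subset\ell\}$. These sets are closed and pairwise disjoint. Their union $Z$ contains every $x$ with $x\in R(x)$. It is closed, because $x\notin Z$ means that $x$ and two points of $R(x)$ are not collinear, which is an open condition.

The *cells* are the connected components of the sets $Z_\ell$ and the singletons outside $Z$. They are compact and partition $C$. For each cell $I\subset Z_\ell$ there is a direction $e_I$ of $\ell$ such that $R(x)$ meets $x+(0,\infty)e_I$ for all $x\in I$. Otherwise $I$ would contain the required points $u$ and $v$.

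**Step 2: a covering.** For each $x\in C$ choose $y(x)\in R(x)\setminus\{x\}$, on the ray just described if $x\in Z$. Choose $r(x)>0$ such that

* $3r(x)<\|y(x)-x\|$;
* $y(x)\in R(w)$ for all $w\in C\cap B(x,3r(x))$;
* $B(x,r(x))\cap Z=\emptyset$ if $x\notin Z$.

Cover each cell by finitely many open balls $B(x,r(x))$ centered in it. By compactness, the balls belonging to finitely many cells $I_1,\dots,I_s$ cover $C$. From each of these balls remove those cells among $I_1,\dots,I_s$ that do not contain its center. The resulting open sets $V_x$ still cover $C$.

**Step 3: the contradiction.** A partition of unity and Brouwer's theorem give a point $z$ that is a convex combination of points $y(x)$ with $z\in V_x$. Then $z\in R(z)$, so $z\in Z_\ell$ for some $\ell$. All these points $y(x)$ lie in $\ell\setminus\{z\}$. Hence $z$ lies strictly between two of them, $y(x)$ and $y(x')$, where we may assume $r(x')\le r(x)$.

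The ball $B':=B(x',r(x'))$ is contained in $B(x,3r(x))$. So it contains neither $y(x)$ nor $y(x')$, while $R(w)$ contains both for all $w\in B'\cap C$. Every $w\in B'\cap\ell$ lies between these two points. It therefore satisfies $w\in R(w)$ and belongs to $Z_\ell$.

Since $B'$ meets $Z$, we have $x'\in Z$. The line of $x'$ contains $y(x)$ and $y(x')$, so it is $\ell$. Thus $x'$ and $z$ lie in the same cell $I$. As $z\in V_x$, the center $x$ also lies in $I$. But then $y(x)$ and $y(x')$ both belong to $z+(0,\infty)e_I$, a contradiction. ∎

**Theorem 5.1** (i) There is an $n$-stage algorithm that solves the class of all bifunctions satisfying (F).

(ii) For $n\ge2$, no $(n-1)$-stage algorithm solves this class. This remains true for the subclass of pseudomonotone, semistrictly quasiconvex bifunctions that are lower semicontinuous in $y$ and have a unique solution.

*Proof.* **Step 1: the first $n-1$ stages.** Let $Q_j$ be the set of points called in the first $j$ stages, with $Q_0=\emptyset$. For each rational ball $B$, put
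$$K_B^j:=C\cap\bigcap_{q\in Q_j\cap B}P(q),\qquad E_B^j:=B\cap K_B^j .$$
These convex sets are known after stage $j$. In stage $j+1$, call a countable dense subset of every $E_B^j$.

A called point $q\in E_B^j$ does not belong to $E_B^{j+1}$, since $q\notin P(q)$. So $E_B^{j+1}$ is a convex subset of $E_B^j$ that misses a dense subset of it. It is therefore empty or of smaller dimension. Consequently $\dim E_B^{n-1}\le1$ for all $B$.

**Step 2: the last stage.** Put
$$R(x):=\bigcup_{B\ni x}K_B^{n-1}.$$
This union is directed, so $R(x)$ is convex. The sets $\{x:y\in R(x)\}$ are open in $C$. Upper semicontinuity of $f(\cdot,y)$ gives $P(x)\subset R(x)$.

If $x\in R(x)$, then $x$ and any finite subset of $R(x)$ lie in one set $K_B^{n-1}$ with $x\in B$. This convex set meets $B$, so it has the same dimension as $E_B^{n-1}$. Hence $\dim R(x)\le1$. Lemma 5.1 now provides $\ell,e,u,v$ without further calls.

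For $x\in[u,v]$, the set $P(x)$ is a convex subset of $\ell\setminus\{x\}$. Thus $[u,v]$ is covered by the two closed sets
$$G_\pm:=\{x\in[u,v]:P(x)\subset x\pm[0,\infty)e\},$$
with $u\in G_+$ and $v\in G_-$. One call decides membership in them. Bisection, keeping one endpoint in each set, converges to a point $x^*\in G_+\cap G_-$. Then $P(x^*)\subset\{x^*\}$, so $P(x^*)=\emptyset$. This proves (i).

**Step 3: the examples.** Assume $[0,1]^n\subset C$. Let $a=(a_1,\dots,a_n)$, where each $a_i$ comes from its own sign sequence as in Section 4. The *level* of $x\neq a$ is the first $i$ with $x_i\ne a_i$. The level of $a$ is $n+1$. Put
$$d_i(y):=\sum_{l<i}|y_l-a_l|,\qquad \varphi(s):=\frac s{1+|s|}.$$
For $x$ of level $i$, define
$$f(x,y):=\begin{cases}1+d_i(y)&\text{if }d_i(y)>0,\\[2pt] 3^{-i}\varphi\Big(\dfrac{y_i-x_i}{g_{a_i}(x_i)}\Big)&\text{if }d_i(y)=0,\ i\le n,\\[6pt] 0&\text{if }x=y=a.\end{cases}$$

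Clearly $f(x,x)=0$. On the affine set $\{d_i=0\}$, the function $f(x,\cdot)$ is a continuous, strictly increasing function of an affine function, with values below $1$. Elsewhere it equals the convex function $1+d_i$. Hence it is lower semicontinuous, quasiconvex and semistrictly quasiconvex.

If $x$ has level $j$ and $y$ has a higher level, then (6) gives
$$f(x,y)\le3^{-j}\varphi(-2/3)<-3^{-j-1}. \tag{11}$$
In particular, $a$ is the unique solution. Pseudomonotonicity for points of different levels follows from (11). If $x$ and $y$ have the same level $i\le n$ and $f(x,y)\ge0$, then $x_i$ lies between $a_i$ and $y_i$, so $f(y,x)\le0$.

To check upper semicontinuity, let $x'\to x$, where $x$ has level $i$. We may assume that the points $x'$ have a fixed level $j\le i$. If $j=i$, then $f(x',y)\to f(x,y)$. If $j<i$, there are two cases.

* If $d_i(y)>0$, then $f(x',y)\le1+d_j(y)\le f(x,y)$.
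* If $d_i(y)=0$, then (11) gives $f(x',y)<-3^{-i}\le f(x,y)$.

So $f$ satisfies (F) and belongs to the subclass in (ii).

**Step 4: each stage reveals at most one coordinate.** The answer to a call of level at most $j$ depends only on $a_1,\dots,a_j$. Given an $(n-1)$-stage algorithm, we choose $a_1,\dots,a_{n-1}$ in turn so that all calls in the first $j$ stages have level at most $j$, whatever the remaining coordinates are.

Suppose that $a_1,\dots,a_{j-1}$ have been chosen. Then the first $j-1$ stages do not depend on the remaining coordinates. Consider the first call in stage $j$ of level greater than $j$, if there is one. Only finitely many calls precede it in this stage, and their answers are determined by finitely many of the signs defining $a_j$. As in Lemma 4.2, its $j$-th coordinate, which equals $a_j$, belongs to a fixed countable set. We choose $a_j$ outside this set, and then no such call occurs.

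With these choices, the entire run is independent of $a_n$. It cannot converge to the unique solution for two different values of $a_n$. This proves (ii). ∎

**Remark 5.1** (i) The examples have a unique solution, which is also a Minty solution. So for $n\ge2$, no ordinary algorithm can even guarantee $\operatorname{dist}(x^k,S)\to0$ under (F). Solidity therefore cannot be omitted from Proposition 3.1 or Theorem 3.1.

(ii) For solid bifunctions two stages suffice in every dimension. Calling all points of $Q$ determines the nonempty set $\hat S\subset S$, and the second stage repeats one of its points. Together with Theorems 3.1, 4.1 and 5.1, this gives the table in the introduction.

## Conclusion

For $n\ge2$, Fan's problem admits no convergent algorithm in the sense of Definition 2.2, even when the bifunction is continuous and strongly convex in its second variable. A convergence theorem for continuous problems must therefore contain a further assumption. A known bound on the order of the modulus of continuity suffices, as does a totally disconnected solution set, or a Minty solution together with semistrict quasiconvexity. Under Fan's hypotheses alone the problem can still be solved, but it requires exactly $n$ infinite stages.
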